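# Tight bounds on the number of follower's strategies for the discrete $(p|p)$-centroid problem with an absolute gap

Claude

*Autonomous unpublished manuscript*

**Abstract** In the discrete $(r|p)$-centroid problem, a leader and then a follower choose $p$ and $r$ of $m$ sites, and every customer goes to the nearest chosen site. The iterative method of Alekseeva, Kochetov and Plyasunov collects follower's strategies until they certify a prescribed optimality gap. We determine how many strategies this takes in the worst case over all distance matrices, when $r=p$ and the gap is a fraction $\varepsilon$ of the whole market. For fixed $p$, the answer is $\Theta(m^k)$ if $\frac{p-k}{2p-k}<\varepsilon<\frac{p-k+1}{2p-k+1}$ and $1\le k\le p$. For fixed $\varepsilon\le 1/2$, as $p$ and $m/p$ tend to infinity, it is $\binom mp^{(1-2\varepsilon)/(1-\varepsilon)+o(1)}$. The lower bound holds for every rule of selecting the strategies and with all lifted inequalities of Roboredo and Pessoa. A randomized version of the method attains the optimal exponent. We also give bounds for relative gaps and for the original selection rule.

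**Keywords** Competitive facility location · Leader–follower problem · Constraint generation · Lower bounds · Approximate domination

## 1 Introduction

This paper concerns a location game between two firms. The leader selects $p$ out of $m$ candidate sites. The follower sees this choice and selects $r$ sites. Every customer brings its weight to the firm with the nearest facility, and ties go to the leader. The discrete $(r|p)$-centroid problem asks for the leader's choice that retains the largest weight after the follower's best reply.

The model is due to Hakimi [10]. It is $\Sigma_2^P$-hard, also for Euclidean distances [8,12]. The exact methods in [1,2,13] bound the leader's market share from above by restricting the follower to a family $F$ of strategies, which they enlarge step by step. Alekseeva, Kochetov and Plyasunov [1] identify the growth of $F$ as the main obstacle for their method. As a remedy, they propose to fix an optimality gap in advance, and they report experiments with $p=r$ and a relative gap of 5%. They give no estimate of how much a gap can reduce $F$.

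Some related bounds are known. For the proportional choice rule, Xiao et al. [15] give an instance on which all follower's strategies are needed to close the gap completely. Zhang and Sandholm [16] prove exponential lower bounds for the double oracle algorithm in other zero-sum games. The closest results come from voting theory. Charikar, Ramakrishnan and Wang [7] and, independently, Bourneuf, Charbit and Thomassé [4] show that every election has a $(1/2-\gamma)$-dominating set of $O(1/\gamma^2)$ candidates. If leader's solutions are regarded as candidates, this implies that a constant number of strategies certifies any fixed gap above one half of the market. We are not aware of tight bounds for smaller positive gaps.

In this paper we find the trade-off for $r=p$ and an absolute gap, that is, a gap $\varepsilon$ measured as a fraction of the whole market. Put

$$N=\binom mp,\qquad \varepsilon_k=\frac{p-k}{2p-k}\quad(0\le k\le p),\qquad \theta(\varepsilon)=\frac{1-2\varepsilon}{1-\varepsilon}.$$

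For fixed $p$, any fixed gap above $\varepsilon_k$ can be certified with $O(m^k)$ strategies, while any fixed gap below $\varepsilon_k$ requires $\Omega(m^{k+1})$ of them on some instances. When $p\to\infty$ and $m/p\to\infty$, the worst-case number for fixed $\varepsilon\le1/2$ is $N^{\theta(\varepsilon)+o(1)}$. The hard instances are metric, have equal weights, and have customers and facilities at the same sites. They do not lie in the Euclidean plane.

The main new tool is a crossover operator. It keeps $k$ facilities of a leader's solution drawn from an arbitrary distribution and resamples the others, so that each customer is worse off with probability at most $\varepsilon_k$. Random preferences show that this constant is the best possible.

We draw two further conclusions in the same asymptotic regime. First, for the relative gap of 5% used in [1] and instances where the leader keeps at least half of the market, the worst-case exponent of $N$ lies between $18/19$ and $19/20$. Second, with an absolute gap $\varepsilon\le 1/2$, every run of the method of [1] takes at most $N^{\sqrt{1-2\varepsilon}+o(1)}$ iterations, and a version with the crossover attains the optimal exponent $\theta(\varepsilon)$ with high probability.

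Section 2 introduces the relaxation and the notion of a certificate. Section 3 proves the upper bound. Section 4 constructs the hard instances and derives the trade-off. Section 5 deals with iterative methods, and Sect. 6 lists open questions.

## 2 Problem formulation

We keep the notation of [1] where possible. There are a set $I$ of $m$ sites, a finite set $J$ of customers, distances $d_{ij}$, and positive weights $w_j$ scaled so that $\sum_{j\in J} w_j=1$. For $X,Y\subseteq I$ put $d(j,X)=\min_{i\in X}d_{ij}$ and

$$W(Y\prec X)=\sum_{j:\ d(j,Y)<d(j,X)}w_j .$$

A leader's solution is a $p$-subset $X$ of $I$, and a follower's strategy is an $r$-subset $Y$. The leader's share is $L(X,Y)=1-W(Y\prec X)$. Let $Y(X)$ be any strategy that minimizes it. Put $L(X)=L(X,Y(X))$ and $L^*=\max_X L(X)$.

For a family $F$ of follower's strategies, let $W(F)$ be the optimal value of the following program [1,13]:

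$$\max_{W,x,z}\ W \tag{1}$$

subject to

$$\sum_{i\in I}x_i=p,\qquad \sum_{i\in I}z_{ij}=1,\qquad z_{ij}\le x_i,\qquad x_i,z_{ij}\in\{0,1\},\quad i\in I,\ j\in J, \tag{2}$$

$$W\le\sum_{j\in J}\sum_{i\in I_j(Y)}w_jz_{ij},\quad Y\in F. \tag{3}$$

In the *plain* inequality (3) we have $I_j(Y)=\{i\in I\mid d_{ij}\le d(j,Y)\}$. A *lifted* inequality depends on a function $H:Y\to I$. It deletes from this set every $i\in Y$ with $d_{H(i)j}<d_{ij}$.

Fix a leader's solution $X$. For either type of inequality, the right-hand side of (3) is at most $L(X,Y)$ for every assignment $z$. It is at least $W(X\prec Y)$ when every customer is assigned to a nearest site of $X$. Hence

$$\max_X\min_{Y\in F}W(X\prec Y)\ \le\ W(F)\ \le\ \max_X\min_{Y\in F}L(X,Y). \tag{4}$$

All our bounds hold whether each $Y\in F$ contributes its plain inequality, one lifted inequality, or the lifted inequalities for all functions $H$ at once.

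**Definition 1** A family $F$ is an *$\varepsilon$-certificate* if $W(F)\le L^*+\varepsilon$. We denote by $\Phi(m,p,\varepsilon)$ the least number such that every instance with $r=p$ and at most $m$ sites has an $\varepsilon$-certificate of at most this cardinality.

The method of [1] maintains a family $F$ and a lower bound $W'\le L^*$. With an absolute gap $\varepsilon$, an iteration finds a solution of (2)–(3) with $W>W'+\varepsilon$. For the corresponding set $X$, it adds $Y(X)$ to $F$ and replaces $W'$ by $\max\{W',L(X)\}$. The method stops when there is no such solution, and then $F$ is an $\varepsilon$-certificate. A lower bound on certificates therefore applies to every initial family and every way of generating strategies. The relative test $W>(1+\delta)W'$ of [1] is treated in Sect. 4.3.

**Definition 2** A leader's solution $X'$ *$\varepsilon$-covers* a leader's solution $X$ if $W(X\prec X')\le\varepsilon$.

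**Lemma 1** *Any two leader's solutions satisfy $L(X,Y(X'))\le L(X')+W(X\prec X')$.*

*Proof* If $X$ keeps customer $j$ against $Y=Y(X')$ and $X'$ does not, then $d(j,X)\le d(j,Y)<d(j,X')$. □

## 3 An upper bound

In this section $r$ is arbitrary.

### 3.1 A crossover operator

Let $0\le k<p$ and $q=p-k$, and let $\mu$ be any probability distribution on the leader's solutions. Draw $X$ from $\mu$ and list its elements in uniformly random order $\xi_1,\dots,\xi_p$. The law of this sequence is invariant under permutations of the positions. Put $S=\{\xi_1,\dots,\xi_k\}$.

Using fresh randomness, choose one of $k+1$ modes and generate a set $Z$ as follows.

- Each mode $t\in\{1,\dots,k\}$ has probability $1/p$. In this mode, $Z$ consists of $q$ independent samples from the conditional law of $\xi_t$ given the observed $\xi_1,\dots,\xi_{t-1}$.
- Mode $k+1$ has probability $q/p$. In this mode, $Z$ is one sample from the conditional law of the set $X\setminus S$ given the observed $\xi_1,\dots,\xi_k$.

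The set $S\cup Z$ has at most $p$ elements. Complete it by a fixed rule to a leader's solution $X'$, which we call the *offspring*. Note that the operator does not use the distances or the weights.

**Lemma 2** *The solutions $X$ and $X'$ are conditionally independent given $S$. For every customer $j$,*

$$\Pr\big(d(j,X)<d(j,X')\big)\le\varepsilon_k .$$

*In particular, $\mathbb E\,W(X\prec X')\le\varepsilon_k$.*

*Proof* The offspring depends only on $(\xi_1,\dots,\xi_k)$ and on fresh randomness. Given $X$ and $S$, this sequence is a uniformly random ordering of $S$. This proves the first claim.

Fix $j$ and number the sites so that $d_{1j}\le\dots\le d_{mj}$. Let $\tau$ be the position of the smallest element of $X$, so that $\xi_\tau=\min X$. The event $d(j,X)<d(j,X')$ implies the event

$$\mathcal E=\{\tau>k\ \text{ and }\ \xi_\tau<\min Z\}.$$

Define

$$G_t(i)=\Pr(\xi_t>i\mid\xi_1,\dots,\xi_{t-1}),\qquad V_t=G_t(\xi_t)^q,\qquad t=1,\dots,k,$$

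$$G_{k+1}(i)=\Pr(\min(X\setminus S)>i\mid\xi_1,\dots,\xi_k),\qquad V_{k+1}=G_{k+1}(\min(X\setminus S)).$$

In mode $t\le k$, the probability of $\mathcal E$ equals

$$\sum_{l=k+1}^p\mathbb E\big[\mathbf 1_{\{\tau=l\}}\,G_t(\xi_l)^q\big]=q\,\mathbb E\big[\mathbf 1_{\{\tau=t\}}V_t\big].$$

To see the equality, exchange the positions $l$ and $t$. This preserves the law of the sequence and does not affect the function $G_t$, which depends only on the first $t-1$ positions. In mode $k+1$, the probability of $\mathcal E$ equals $\mathbb E[\mathbf 1_{\{\tau>k\}}V_{k+1}]$. Averaging over the modes gives

$$\Pr(\mathcal E)=\frac qp\,\mathbb E\Big[\sum_{t=1}^k\mathbf 1_{\{\tau=t\}}V_t+\mathbf 1_{\{\tau>k\}}V_{k+1}\Big]\le\frac qp\,\mathbb E\max_{1\le t\le k+1}V_t. \tag{5}$$

We estimate the maximum by a discrete form of Rosenblatt's transformation [14]. Let $\zeta$ be any random element of $\{1,\dots,m\}$, let $G(i)=\Pr(\zeta>i)$, and let $0\le u<1$. If $i_0$ is the least index with $G(i_0)\le u$, then

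$$\Pr(G(\zeta)\le u)=\Pr(\zeta\ge i_0)=G(i_0-1)>u.$$

Applying this to the conditional laws, we obtain for $0\le v<1$

$$\Pr(V_t\le v\mid\xi_1,\dots,\xi_{t-1})\ge v^{1/q}\quad(t\le k),\qquad \Pr(V_{k+1}\le v\mid\xi_1,\dots,\xi_k)\ge v.$$

For $t\le k$, the variable $V_t$ is determined by $\xi_1,\dots,\xi_t$. Successive conditioning therefore yields $\Pr(\max_t V_t\le v)\ge v^{1+k/q}=v^{p/q}$. Thus

$$\mathbb E\max_tV_t\le\int_0^1(1-v^{p/q})\,dv=\frac p{p+q}.$$

By (5), $\Pr(\mathcal E)\le q/(p+q)=\varepsilon_k$. □

### 3.2 Small certificates

We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [11]. Let $\Delta$ be the supremum distance between a distribution function on the real line and the empirical distribution function of $h$ independent samples. Then $\Pr(\Delta>\lambda)\le2e^{-2h\lambda^2}$ for all $\lambda>0$, and so $\mathbb E\Delta\le\sqrt{\pi/(2h)}$. The idea of applying this inequality to each customer separately is taken from [7]. For $k=0$, the covering statement below is the result of [4,7], up to the constant.

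**Theorem 1** *Let $0\le k\le p$ and $\gamma>0$. Every instance has a set of at most $\lceil2/\gamma^2\rceil\binom mk$ leader's solutions such that each leader's solution is $(\varepsilon_k+\gamma)$-covered by one of them. The best replies to these solutions form an $(\varepsilon_k+\gamma)$-certificate.*

*Proof* The second claim follows from the first by Lemma 1 and (4). For $k=p$ we take all leader's solutions, so let $k<p$.

Consider the following finite zero-sum game. The maximizer chooses a leader's solution $X$. The minimizer chooses a map $\varphi$ from the $k$-subsets of $I$ to the leader's solutions. The payoff is the average of $W(X\prec\varphi(S))$ over the $k$-subsets $S$ of $X$.

Against a mixed strategy $\mu$, the minimizer can draw each $\varphi(S)$ from the conditional law of the offspring given $S$, choosing arbitrarily if $S$ has probability zero. By Lemma 2, the expected payoff is then at most $\varepsilon_k$. By the minimax theorem, one mixed strategy of the minimizer guarantees $\varepsilon_k$ against all $X$. Let $\nu_S$ be the law of $\varphi(S)$ under this strategy. Then every $X$ has a $k$-subset $S$ with

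$$\mathbb E_{X'\sim\nu_S}W(X\prec X')\le\varepsilon_k. \tag{6}$$

Put $h=\lceil2/\gamma^2\rceil$. For each $S$, draw $X^{S,1},\dots,X^{S,h}$ independently from $\nu_S$. Let $\Delta_{S,j}$ be the supremum distance between the distribution function of $d(j,X')$, where $X'\sim\nu_S$, and its empirical version. Since $\mathbb E\Delta_{S,j}\le\gamma$, we can fix the sample for each $S$ so that $\sum_jw_j\Delta_{S,j}\le\gamma$. For $X$ and $S$ as in (6),

$$\frac1h\sum_{l=1}^hW(X\prec X^{S,l})\le\sum_{j\in J}w_j\Big(\Pr_{X'\sim\nu_S}\big(d(j,X')>d(j,X)\big)+\Delta_{S,j}\Big)\le\varepsilon_k+\gamma .$$

Hence one of the solutions $X^{S,l}$ covers $X$ as required. □

## 4 A matching lower bound

In this section $r=p$.

### 4.1 Hard instances

We start from a random symmetric matrix, as in the class *Uniform* of [1], and replace each point by a cluster with cyclic preferences. Cyclic blow-ups are a familiar device in voting theory; see [6]. Here they let the follower take almost the whole market if he knows the leader's solution. The random matrix prevents him from doing so with a strategy that misses many of the leader's clusters.

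Let $(D_{uv})$ be a symmetric $M\times M$ matrix whose entries with $u\le v$ are distinct. For $A\subseteq B\subseteq\{1,\dots,M\}$ with $B\ne\emptyset$, put

$$\rho(A,B)=\frac1M\,\Big|\Big\{v\notin B\ \Big|\ \arg\min_{u\in B}D_{uv}\in A\Big\}\Big| .$$

**Lemma 3** *For every integer $c\ge2$ there is an integer $C_0\ge2c$ with the following property. For all $p\ge 1$ and $M\ge C_0p$, there is such a matrix with entries in $(1,2)$ that satisfies*

$$\Big|\rho(A,B)-\frac{|A|}{|B|}\Big|\le\frac2c\qquad\text{whenever }A\subseteq B,\ \ 1\le|B|\le2p. \tag{7}$$

*Proof* Choose the entries with $u\le v$ independently and uniformly from $(1,2)$. For fixed $A$ and $B$, the number $M\rho(A,B)$ is a sum of $M-|B|$ independent indicators with mean $|A|/|B|$. Its expectation differs from $M|A|/|B|$ by $|A|\le2p\le M/c$. By Hoeffding's inequality, it deviates from its expectation by more than $M/c$ with probability at most $2e^{-2M/c^2}$.

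There are at most $4^p\sum_{i\le2p}\binom Mi\le(eM/p)^{2p}$ pairs $(A,B)$. So (7) fails with probability at most

$$2\exp\Big(2p\Big(1+\ln\frac Mp-\frac M{pc^2}\Big)\Big).$$

This is less than 1 when $M/p$ exceeds a constant depending only on $c$. □

Fix such a matrix and put $K=c^2$. The sites, which are also the customers, are the pairs $(u,a)$ with $1\le u\le M$ and $a\in\mathbb Z_K$. The pairs with the same $u$ form *cluster* $u$. All weights are equal. The distance from a point to itself is zero, and the distance between distinct points $(u,a)$ and $(v,b)$ is

$$D_{uv}+\eta\cdot\big((a+b)\bmod K\big).$$

Here $\eta>0$, and $\eta K$ is smaller than the difference between any two distinct numbers in $\{D_{uv}\}\cup\{2\}$.

The distances are symmetric and the nonzero ones lie in $(1,2)$, so they form a metric. No customer is equidistant from two sites. Suppose that the open facilities occupy exactly the clusters in $B$. Then all customers of a cluster $v\notin B$ are served in the cluster $u\in B$ that minimizes $D_{uv}$. Thus $\rho(A,B)$ is the weight of the customers located outside $B$ and served in $A$.

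**Lemma 4** *In this instance, $L^*\le5/c$.*

*Proof* Let $X$ be a leader's solution. Call a cluster *light* if it contains between 1 and $c$ sites of $X$, and *heavy* if it contains more. Let $A$ be the set of heavy clusters. The follower replies as follows.

- For each $(u,a)\in X$ in a light cluster, he opens $(u,a-1)$, unless this site belongs to $X$.
- He selects $c|A|$ clusters not occupied by $X$ and opens one site in each. This is possible because $c|A|\le p$ and $M\ge2p$.

He uses at most $p$ facilities, and further ones could only decrease the leader's share. Let $B$ be the set of clusters now occupied by either firm. Then $(c+1)|A|\le|B|\le2p$.

The customers located in $B$ have weight at most $2p/M\le1/c$. By (7), those located outside $B$ and served in heavy clusters have weight at most $3/c$. Any other customer $(v,b)$ of the leader is served by a site $(u,a)\in X$ in a light cluster, where $u$ depends only on $v$. If $a+b\ne0$ in $\mathbb Z_K$, then the site $(u,a-1)$ is open and strictly closer, a contradiction. Hence $(u,-b)\in X$. For each $v$, this holds for at most $c$ of the $c^2$ values of $b$. So these customers have weight at most $1/c$. □

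### 4.2 The number of strategies

**Theorem 2** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. For all $p\ge1$ and $m\ge Cp$, there is a metric instance with $r=p$, $I=J$, equal weights, at most $m$ sites and $L^*\le\gamma$, in which, for every $k\in\{0,\dots,p-1\}$ and every family $F$,*

$$|F|<C^{-p}\binom m{k+1}\qquad\text{implies}\qquad W(F)>L^*+\varepsilon_k-\gamma .$$

*Proof* Use the instance above with $c=\lceil8/\gamma\rceil$ and $M=\lfloor m/K\rfloor$, and put $C=\max\{KC_0,\,8eK\}$. Then $M\ge C_0p$ and $M\ge m/(2K)$. By Lemma 4, $L^*\le5/c\le\gamma$.

Let $l=k+1$. For $Y\in F$, let $V(Y)$ be the set of clusters occupied by $Y$. As $|V(Y)|\le p$, the fraction of $p$-sets $U$ of clusters with $|U\cap V(Y)|\ge l$ is at most

$$\frac{\binom pl\binom{M-l}{p-l}}{\binom Mp}=\frac{\binom pl^2}{\binom Ml}\le\frac{4^p(2eK)^l}{\binom ml}\le\frac{C^p}{\binom ml}.$$

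Here we used $\binom Ml\ge(M/l)^l$ and $\binom ml\le(em/l)^l$. By the assumption on $|F|$, some $p$-set $U$ satisfies $|U\cap V(Y)|\le k$ for all $Y\in F$.

Put $X=\{(u,0)\mid u\in U\}$. For $Y\in F$, let $A=U\setminus V(Y)$ and $B=U\cup V(Y)$. Then $|A|\ge p-k$ and $|B|\le|A|+p$, so $|A|/|B|\ge\varepsilon_k$. A customer located outside $B$ and served in $A$ is strictly closer to $X$ than to $Y$. By (7),

$$W(X\prec Y)\ge\rho(A,B)\ge\varepsilon_k-\frac2c\ge L^*+\varepsilon_k-\frac7c>L^*+\varepsilon_k-\gamma .$$

It remains to apply (4). □

We can now state the main result. Note that $1/2=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_p=0$.

**Theorem 3**

(i) *Fix $p$, $k\in\{1,\dots,p\}$ and $\varepsilon$ with $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$. Then $\Phi(m,p,\varepsilon)=\Theta(m^k)$ as $m\to\infty$. For fixed $\varepsilon>1/2$, the function $\Phi$ is bounded.*

(ii) *Fix $\varepsilon\in[0,1/2]$. If $p\to\infty$ and $m/p\to\infty$, then*

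$$\Phi(m,p,\varepsilon)=N^{\frac{1-2\varepsilon}{1-\varepsilon}+o(1)} .$$

*Proof* (i) Apply Theorem 1 with $\gamma=\varepsilon-\varepsilon_k$, and Theorem 2 with index $k-1$ and $\gamma=\varepsilon_{k-1}-\varepsilon$. For $\varepsilon>1/2$, apply Theorem 1 with $k=0$.

(ii) For $0\le k\le p$ we have $(m/p)^k\le\binom mk\le e^p(m/p)^k$. Hence $\binom mk=N^{k/p+o(1)}$ uniformly in $k$, and $C^p=N^{o(1)}$ for every constant $C$. The function $\theta$ is continuous and decreasing on $[0,1/2]$, and $\theta(\varepsilon_k)=k/p$.

The upper bound is trivial for $\varepsilon=0$. Otherwise fix $0<\gamma<\varepsilon$ and take $k=\lceil p\,\theta(\varepsilon-\gamma)\rceil$. Then $\varepsilon_k+\gamma\le\varepsilon$, and Theorem 1 gives $\Phi\le N^{\theta(\varepsilon-\gamma)+o(1)}$.

The lower bound is trivial for $\varepsilon=1/2$. Otherwise fix $0<\gamma<1/2-\varepsilon$ and take $k=\lfloor p\,\theta(\varepsilon+\gamma)\rfloor<p$. Then $\varepsilon_k-\gamma\ge\varepsilon$, and Theorem 2 gives $\Phi\ge N^{\theta(\varepsilon+\gamma)-o(1)}$. In both bounds $\gamma$ can be arbitrarily small. □

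For example, the thresholds for $p=r=5$ are $1/2$, $4/9$, $3/8$, $2/7$ and $1/6$. Each time the gap drops below one of them, the worst-case size of the family gains a factor of order $m$. In general, a gap below $1/(p+1)$ does not reduce the order of magnitude $m^p$ at all.

### 4.3 Relative gaps

The effect of a relative gap depends on the leader's share. Consider the instances with $r=p$, at most $m$ sites and $L^*\ge s$. Let $\Psi(m,p,\delta,s)$ be the worst case, over these instances, of the least cardinality of a family with $W(F)\le(1+\delta)L^*$.

**Theorem 4** *Fix $\delta>0$. For fixed $p$, we have $\Psi(m,p,\delta,0)=\Theta(m^p)$. Next, fix $s\in[0,1)$ such that $\varepsilon'=\delta s/(1-s)<1/2$. If $p\to\infty$ and $m/p\to\infty$, then*

$$N^{\theta(\varepsilon')-o(1)}\le\Psi(m,p,\delta,s)\le N^{1-\varepsilon'+o(1)} .$$

*Proof* For the upper bounds, let $k=\lceil(1-\varepsilon')p\rceil$ and let $F$ contain one $p$-superset of each $k$-subset of $I$. For any $X$, assign each customer captured by $Y(X)$ to a nearest facility of $Y(X)$. The $k$ facilities with the largest assigned weight capture at least $(k/p)(1-L^*)$. By (4),

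$$W(F)\le L^*+\varepsilon'(1-L^*)\le L^*+\delta s\le(1+\delta)L^* .$$

For the lower bounds, take the instance of Theorem 2 and denote its values by $L_0^*$ and $W_0(F)$. If $s>0$, multiply its weights by $1-s$ and add a customer of weight $s$ at distance 1 from every site. For this customer, $I_j(Y)=I$ in every plain or lifted inequality. Hence

$$L^*=s+(1-s)L_0^*,\qquad W(F)=s+(1-s)W_0(F).$$

The condition $W(F)\le(1+\delta)L^*$ now implies $W_0(F)\le L_0^*+\varepsilon'+\delta\gamma$. By Theorem 2, it forces $|F|\ge C^{-p}\binom m{k+1}$ whenever $\varepsilon_k\ge\varepsilon'+(1+\delta)\gamma$.

For fixed $p$ and $s=0$, take $k=p-1$ and $\gamma=1/((p+1)(1+\delta))$. For the second claim, take a small $\gamma$ and $k=\lfloor p\,\theta(\varepsilon'+(1+\delta)\gamma)\rfloor$, and argue as in Theorem 3. □

The two exponents differ by $\varepsilon'^2/(1-\varepsilon')$. For $\delta=0.05$ and $s=1/2$, they equal $18/19\approx0.947$ and $0.95$.

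## 5 Iterative methods

Theorem 1 shows that a small certificate exists. We now ask whether an iterative method finds one. In this section $r$ is again arbitrary and the gap is absolute. An iteration means solving one follower's problem.

### 5.1 A method with the optimal exponent

Figure 1 shows a modification of the method of [1] with plain inequalities. The follower replies to an offspring of feasible solutions, which need not itself be feasible.

> 1. Put $F:=\emptyset$ and $W':=0$.
> 2. Let $R$ be the set of leader's solutions $X$ with $L(X,Y)>W'+\varepsilon$ for all $Y\in F$. If $R=\emptyset$, output the best solution evaluated so far and stop.
> 3. Generate an offspring $X'$ as in Sect. 3.1, with $\mu$ uniform on $R$.
> 4. Compute $Y(X')$ and put $W':=\max\{W',L(X')\}$.
> 5. Add $Y(X')$ to $F$ and return to Step 2.

**Fig. 1** The iterative method with crossover

**Theorem 5** *Let $0\le k<p$, $\gamma>0$, $\varepsilon=\varepsilon_k+\gamma\le1$ and $0<\beta<1$. With probability at least $1-\beta$, the method of Fig. 1 stops after at most*

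$$\Big\lceil\gamma^{-2}\binom mk\ln\frac N\beta\Big\rceil$$

*iterations. Its output has leader's share at least $L^*-\varepsilon$.*

*Proof* When $R$ is empty, every $X$ satisfies $L(X)\le W'+\varepsilon$. This proves the second claim.

The set $R$ never grows. By Lemma 1, an iteration removes from $R$ every solution that is $\varepsilon$-covered by $X'$. Consider one iteration, with $X$, $S$ and $X'$ as in Sect. 3.1. For a $k$-set $S_0$ of positive probability, let $\pi(S_0)=\Pr(S=S_0)$, and let $\kappa(S_0)$ be the conditional probability that $X'$ $\varepsilon$-covers $X$ given $S=S_0$. Lemma 2 and Markov's inequality give

$$\sum_{S_0}\pi(S_0)\kappa(S_0)\ge1-\frac{\varepsilon_k}\varepsilon\ge\gamma .$$

Let $(\tilde X,\tilde S)$ be a copy of $(X,S)$ independent of everything else. Then $\tilde X$ is uniform on $R$. By the conditional independence in Lemma 2, the law of $(\tilde X,X')$ given $S=\tilde S=S_0$ equals the law of $(X,X')$ given $S=S_0$. The expected fraction of $R$ that is removed is therefore at least

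$$\Pr\big(W(\tilde X\prec X')\le\varepsilon\big)\ge\sum_{S_0}\pi(S_0)^2\kappa(S_0)\ge\sum_{S_0}\big(\pi(S_0)\kappa(S_0)\big)^2\ge\frac{\gamma^2}{\binom mk},$$

where the last step is the Cauchy–Schwarz inequality. After $t$ iterations we thus have $\Pr(R\ne\emptyset)\le\mathbb E|R|\le N\exp(-t\gamma^2/\binom mk)$. □

Fix $0<\varepsilon\le 1/2$ and let $p\to\infty$ and $m/p\to\infty$. Choosing $k$ as in the proof of Theorem 3(ii) and $\beta=1/N$, we obtain $N^{\theta(\varepsilon)+o(1)}$ iterations. For $r=p$ this exponent is optimal.

The set $R$ need not be listed. Given $\xi_1,\dots,\xi_t$, the solution $X$ is uniform among the members of $R$ that contain these sites. So Step 3 needs at most $q+1$ uniform samples from $R$ with some variables $x_i$ fixed to 1. For rational data, such samples can be generated with an NP oracle in expected time polynomial in $|F|$ and the input size [3]. Sampling the surviving candidates in order to eliminate many of them at once is an idea known from exact learning [5].

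### 5.2 The original selection rule

The method of [1] replies to whichever feasible solution the local search or the solver returns. For small gaps, even this rule has a nearly optimal worst-case exponent. The proof combines the counting behind the Johnson bound in coding theory with a multiscale argument similar to the local repetition lemma of [9].

**Theorem 6** *Let $m\ge2$, $0\le k\le p$, $0<\gamma<1$ and $\varepsilon\ge\frac12(1-k^2/p^2)+2\gamma$. Every run of the method of [1] with absolute gap $\varepsilon$ has fewer than $\frac2\gamma\,m^{2/\gamma^2}\binom mk$ iterations.*

*Proof* Let $X_1,\dots,X_T$ be the solutions selected in the first $T$ iterations. For $a<b$, feasibility of $X_b$ gives $L(X_b,Y(X_a))>L(X_a)+\varepsilon$. By Lemma 1,

$$W(X_b\prec X_a)>\varepsilon\qquad\text{for all }a<b. \tag{8}$$

Put $h=\lceil2\gamma^{-2}\ln m\rceil$, so that $2^h\le2m^{2/\gamma^2}$. Suppose that $T\ge2^h\binom mk/\gamma$.

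An *item* is a pair $(a,S)$, where $S$ is a $k$-subset of $X_a$. For each $S$, list its items by increasing $a$, cut the list into blocks of $2^h$ consecutive items, and discard the remainder. Fewer than $2^h\binom mk\le\gamma T$ items are discarded, which is at most a fraction $\gamma$ of all items. Repeated halving divides each block into $2^t$ intervals of level $t$, for $t=0,\dots,h$.

Choose uniformly a block, a level $t\in\{0,\dots,h-1\}$, and an interval $Q$ of this level in the block. Draw an item uniformly from the first half $Q_0$ of $Q$ and, independently, one from the second half $Q_1$. Let $a<b$ be their indices.

Fix a customer $j$. For an interval $Q$, let $P_Q$ be the distribution of $d(j,X_{a'})$ for a uniform item $(a',S)\in Q$. Let $\sigma_Q$ be the probability that two independent samples from $P_Q$ coincide. Since $P_Q$ is the average of $P_{Q_0}$ and $P_{Q_1}$, both are at the same total variation distance $\Delta_Q$ from it. Comparing with two independent samples from $P_Q$, we get

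$$\Pr\big(d(j,X_b)<d(j,X_a)\big)\le\frac{1-\mathbb E\sigma_Q}2+2\,\mathbb E\Delta_Q. \tag{9}$$

Let $\mathrm{Ent}$ denote the entropy with natural logarithms. The difference

$$\mathrm{Ent}(P_Q)-\tfrac12\mathrm{Ent}(P_{Q_0})-\tfrac12\mathrm{Ent}(P_{Q_1})$$

is the average Kullback–Leibler divergence of $P_{Q_0}$ and $P_{Q_1}$ from $P_Q$. By Pinsker's inequality, it is at least $2\Delta_Q^2$. The averages of these differences telescope over the levels. Each entropy lies in $[0,\ln m]$, because $d(j,\cdot)$ takes at most $m$ values. Hence $2\,\mathbb E\Delta_Q^2\le(\ln m)/h\le\gamma^2/2$, and so $2\,\mathbb E\Delta_Q\le\gamma$.

Call an item $(a',S)$ *good* if $S$ contains a site of $X_{a'}$ nearest to $j$. At least a fraction $k/p$ of all items are good, and thus at least a fraction $k/p-\gamma$ of the retained ones. Let $g_Q$ be the fraction of good items in $Q$. A uniform item of the random interval $Q$ is a uniform retained item, so $\mathbb Eg_Q\ge k/p-\gamma$. All good items of $Q$ give the same distance $d(j,S)$, so $\sigma_Q\ge g_Q^2$. Therefore

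$$\mathbb E\sigma_Q\ge(\mathbb Eg_Q)^2\ge k^2/p^2-2\gamma .$$

The right-hand side of (9) is thus at most $\frac12(1-k^2/p^2)+2\gamma\le\varepsilon$. Summing over $j$ with weights $w_j$ gives $\mathbb E\,W(X_b\prec X_a)\le\varepsilon$, which contradicts (8). □

For fixed $0<\varepsilon\le1/2$, take an arbitrarily small $\gamma\le\varepsilon/2$ and $k=\lceil p\sqrt{1-2\varepsilon+4\gamma}\,\rceil$. If $p\to\infty$ and $m/p\to\infty$, then $m=N^{o(1)}$, and every run has at most $N^{\sqrt{1-2\varepsilon}+o(1)}$ iterations. At $\varepsilon=0.05$ this exponent is about $0.9487$, whereas the optimal one for $r=p$ is about $0.9474$.

## 6 Conclusions

We have determined how much a prescribed absolute gap can reduce the family of follower's strategies in the worst case when $r=p$. For fixed $p$, the degree of the polynomial changes exactly at the gaps $(p-k)/(2p-k)$. For growing $p=o(m)$, the optimal exponent is $(1-2\varepsilon)/(1-\varepsilon)$. No initial family, search procedure or lifting function can improve these bounds. They are asymptotic worst-case statements and do not predict running times on benchmarks with a hundred sites.

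Several questions remain open. We have not found the exact order of $\Phi$ at the positive thresholds themselves, nor matching lower bounds for $r\ne p$ or for the Euclidean plane. For a relative gap and $s>0$, the two exponents in Theorem 4 do not coincide. Finally, we do not know whether the original selection rule already attains the exponent $\theta(\varepsilon)$, or whether some modification such as the crossover is necessary.
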